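\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\Sio}{\mathcal{S}_{\rm io}}
\newcommand{\bw}{b_{\rm w}}
\newcommand{\bp}{b_{\rm prod}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp $\mathcal{H}_\infty$ Bounds for Interface-Preserving\\ Reduction of Strictly Dissipative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the $\Hinf$ error of orthogonal projections that keep the $k$-dimensional input--output subspace of a strictly dissipative system. Weighting the error factorization of Leiter and Zelazo gives a bound that cannot grow when states are added and, for a symmetric state matrix, never exceeds their product bound. For symmetric systems with collocated inputs and outputs, we deduce that the best such projection of order $r$ has at most twice the error of the best rational approximant of degree $r-k$. Neither the factor two nor the $k$ additional states can be reduced. For every system with dissipation margin $\eta$, some such projection has error at most $2\|B\|_F\|C\|_F/(\eta(r-k+1))$, which is the worst case up to a factor of two. In the symmetric collocated case we determine the worst case exactly, relative to the trace of the dc gain. The projections need not preserve sparsity or positivity, and we show that graph partitions cannot meet these guarantees.
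\end{abstract}

\section{Introduction}\label{sec.intro}

A reduced-order model is most useful when its accuracy is known in advance. Balanced truncation and Hankel-norm approximation come with a priori $\Hinf$ bounds \cite{enns,glover}. The optimal $\Hinf$ error is characterized by two Lyapunov inequalities and a rank condition \cite{kavranoglu,grigoriadis}, and truncation based on the solutions of these inequalities comes within a factor of two of the optimum \cite{hinrichsen}, \cite[Ch.~4]{dullerud}. These projections are in general oblique, and the actuated and measured nodes of a network do not survive as states.

Several methods retain more of the network. Clustering admits error bounds that depend on the partition \cite{jongsma}, and projections weighted by a Lyapunov matrix can be optimized for the $\mathcal H_2$ error \cite{cheng}. In circuit simulation, port nodes are kept by enlarging a Krylov subspace \cite{freund} or by reducing only the interior \cite{xu}, with moment matching as the accuracy criterion. For a given projection, the error can be estimated from residuals \cite{feng}. For Krylov reductions of strictly dissipative systems, it can be bounded through a factorization of the error system \cite{panzer}.

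The closest work is that of Leiter and Zelazo \cite{lz}, who pose the problem of minimizing the $\Hinf$ error over orthogonal projections that retain every input and output direction. Their central theorem writes the error as a product of three systems. It yields a submultiplicative bound, and an exact dc formula when the factors are positively dominated. As they point out, their bounds depend on the chosen projection and give neither a guarantee in terms of the order nor an a priori approximation ratio. In their thermal example the product bound overestimates the error by factors of $14$ and $60$ at the smallest and largest orders. In this work we sharpen the product bound for strictly dissipative systems and then show how small it can be made.

Our contributions are the following, with $k$ the dimension of the interface. (i)~We derive a weighted product bound that is monotone in the retained subspace. For a symmetric state matrix it is never larger than the bound of \cite{lz}, and it can be smaller by an arbitrary factor. (ii)~For symmetric collocated systems with any number of ports, we convert every rational approximant, stable or not, into an interface-preserving orthogonal projection with $k$ more states and at most twice the error. This is the main result. (iii)~For all strictly dissipative systems, we obtain an explicit bound proportional to $1/(r-k+1)$ that involves neither the full order nor $\|A\|_2$. A $1/r$ rate is classical for unconstrained approximation of scalar functions with derivative in the Hardy space $\mathcal H_1$ \cite{pekarskii}; here it is attained by orthogonal projection. (iv)~We prove that the constants are optimal in the symmetric collocated case and optimal up to a factor of two in (iii), and that (ii) fails if either symmetry or collocation is dropped.

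Section~\ref{sec.problem} states the problem and recalls the product form. Section~\ref{sec.structure} develops the weighted bound. Sections~\ref{sec.symmetric} and~\ref{sec.apriori} contain the factor-two theorem and the a priori bounds. Section~\ref{sec.cases} examines the extremal networks, and concluding remarks follow in Section~\ref{sec.conclusion}.

\paragraph*{Notations}
State-space matrices are real. The conjugate transpose, column space, spectral norm and Frobenius norm of $M$ are $M^*$, $\im M$, $\|M\|_2$ and $\|M\|_F$, and $\succeq$ is the semidefinite order. The transfer matrix of $\Sigma$ is $\hat\Sigma$. For any matrix function on the imaginary axis, stable or not, $\|F\|_\infty=\sup_{\omega\in\R}\|F(j\omega)\|_2$. Degree means McMillan degree.

\section{Preliminaries and Problem Formulation}\label{sec.problem}

In this section we fix the class of systems, state the problem, and recall the result of \cite{lz} on which we build.

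\subsection{Interface-Invariant Model Reduction}

Let $\Sigma=(A,B,C,D)$ have $n$ states, with $B,C\neq0$, and put $H=-A$. Throughout the paper $\Sigma$ is \emph{strictly dissipative}, that is,
\begin{equation}\label{eq.diss}
S:=H+H^T\succeq2\eta I\quad\text{for some }\eta>0.
\end{equation}
It is \emph{symmetric} if $A=A^T$ and \emph{collocated} if $C=B^T$. Grounded RC and thermal networks that are measured at their inputs have all three properties in energy coordinates.

A matrix $P\in\R^{n\times r}$ with $P^TP=I$ defines the projected reduced-order model (PROM)
\[
\Sigma_r(P)=(P^TAP,\,P^TB,\,CP,\,D),
\]
with error $\Sigma_e=\Sigma-\Sigma_r(P)$. Each PROM inherits \eqref{eq.diss} and is therefore stable. Let
\[
\Sio=\im[\,B\ \ C^T],\qquad k=\dim\Sio .
\]
Following \cite[Thm.~1]{lz}, a PROM is \emph{interface invariant} (an IIPROM) when $\Sio\subseteq\im P$. Orders of IIPROMs are always taken in the range $k\le r\le n$.

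\begin{prob}[optimal IIPROM \cite{lz}]\label{prob.opt}
Determine the minimum $J_r^\star$ of $\|\Sigma_e\|_\infty$ over the IIPROMs of order $r$.
\end{prob}

Our benchmark is the unconstrained error
\[
E_p=E_p(\Sigma):=\inf_{R}\|\hat\Sigma-R\|_\infty ,
\]
where $R$ ranges over the proper real-rational matrices of degree at most $p$ with no pole on the imaginary axis. Unstable $R$ are allowed, so $E_p$ is no larger than the optimal $\Hinf$ reduction error of order $p$. In particular $E_r\le J_r^\star$.

\subsection{The Product Form}

Complete $P$ to an orthogonal matrix $[P\ Q]$ and write $\Phi=sI+H$.

\begin{prop}[{\cite[Thm.~2]{lz}}]\label{prop.product}
The error of a PROM is $\hat\Sigma_e=\hat\Theta\hat\Delta\hat\Gamma$, where $\hat\Delta=Q^T\Phi^{-1}Q$,
\[
\hat\Theta=C\Phi^{-1}Q\hat\Delta^{-1},\qquad
\hat\Gamma=\hat\Delta^{-1}Q^T\Phi^{-1}B .
\]
The factors $\Theta$ and $\Gamma$ are proper and have realizations with state matrix $P^TAP$.
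\end{prop}

All three factors are stable under \eqref{eq.diss}, and the product bound of \cite{lz} reads
\[
\|\Sigma_e\|_\infty\le\bp(P):=\|\Theta\|_\infty\|\Delta\|_\infty\|\Gamma\|_\infty .
\]
A stable $F$ is \emph{positively dominated} if $|F(j\omega)|\le F(0)$ entrywise for all $\omega$. If the three factors are positively dominated, then $\|\Sigma_e\|_\infty=\|\hat\Sigma_e(0)\|_2$ \cite[Thm.~3]{lz}.

\section{Structure and Analysis\\ of the Weighted Product Bound}\label{sec.structure}

The bound $\bp$ multiplies the gain of the slowest discarded direction by couplings that may act only on fast directions. We avoid this loss by measuring each coupling against the dissipation in the direction it excites.

\subsection{The Weighted Product Bound}

For $s=j\omega$ we have $\Phi+\Phi^*=S$, and hence
\[
\hat\Delta+\hat\Delta^*=Q^T\Phi^{-1}S\Phi^{-*}Q\succ0 .
\]
Thus $\hat\Delta$ is invertible on the imaginary axis, and there
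\[
N:=\hat\Delta^{-1}+\hat\Delta^{-*}=\hat\Delta^{-1}(\hat\Delta+\hat\Delta^*)\hat\Delta^{-*}\succ0 .
\]
Define the weighted couplings
\[
\theta(P)=\|\hat\Theta N^{-1/2}\|_\infty,\qquad
\gamma(P)=\|N^{-1/2}\hat\Gamma\|_\infty ,
\]
with value zero if $r=n$. Comparing the couplings with a Hermitian part of $\hat\Delta^{-1}$ is the idea behind Enns' proof of the balanced truncation bound \cite{enns}. We apply it to an arbitrary PROM.

\begin{thm}[Weighted product bound]\label{thm.weighted}
Under \eqref{eq.diss}, every PROM satisfies
\begin{equation}\label{eq.weighted}
\|\Sigma_e\|_\infty\le\bw(P):=2\,\theta(P)\gamma(P).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\theta$ and $\gamma$ do not increase when $\im P$ is enlarged;
\item[(ii)] $\bw(P)\le\|\Theta\|_\infty\|\Gamma\|_\infty/\eta$;
\item[(iii)] if $\Sigma$ is symmetric, then $\bw(P)\le\bp(P)$;
\item[(iv)] if $\Sigma$ is symmetric and collocated and the three factors are positively dominated, then \eqref{eq.weighted} is an equality.
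\end{enumerate}
\end{thm}

\begin{proof}
Fix $s=j\omega$. The matrix $K=N^{-1/2}\hat\Delta^{-1}N^{-1/2}$ satisfies $K+K^*=I$. Hence $\|Kv\|_2\ge\|v\|_2/2$ for all $v$, and $\|K^{-1}\|_2\le2$. By Proposition~\ref{prop.product},
\[
\hat\Sigma_e=(\hat\Theta N^{-1/2})\,K^{-1}\,(N^{-1/2}\hat\Gamma),
\]
which proves \eqref{eq.weighted}.

Put $Z=\Phi^{-*}Q\hat\Delta^{-*}$. Direct multiplication gives
\begin{equation}\label{eq.Z}
Z^*Q=I,\qquad Z^*B=\hat\Gamma,\qquad Z^*SZ=N,
\end{equation}
and $\im Z=\{z\in\mathbb C^n:z^*\Phi P=0\}$. Consequently $\gamma(P)^2$ is the least $\alpha\ge0$ such that, for all $\omega\in\R$,
\begin{equation}\label{eq.variational}
z^*\Phi(j\omega)P=0\ \Longrightarrow\ \|B^Tz\|_2^2\le\alpha\,z^*Sz .
\end{equation}
Enlarging $\im P$ leaves fewer vectors $z$, so $\gamma$ does not increase. The dual system $(A^T,C^T,B^T,D^T)$ has input factor $\hat\Theta^T$ and weight $N^T$, so $\theta$ is the quantity $\gamma$ of the dual system. This proves (i). It also shows that $\theta=\gamma$ for symmetric collocated systems.

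Since $S\succeq2\eta QQ^T$, \eqref{eq.Z} gives $N\succeq2\eta I$, and (ii) follows.

Now let $H=H^T$ and $\Delta_0=\hat\Delta(0)=Q^TH^{-1}Q$. The matrix $H^{-1/2}Q\Delta_0^{-1}Q^TH^{-1/2}$ is an orthogonal projector, so $H\succeq Q\Delta_0^{-1}Q^T$. By \eqref{eq.Z}, $N\succeq2\Delta_0^{-1}$, whence
\begin{equation}\label{eq.symweight}
2\gamma(P)^2\le\sup_\omega\|\hat\Gamma(j\omega)^*\Delta_0\hat\Gamma(j\omega)\|_2 .
\end{equation}
Thus $2\gamma^2\le\|\Delta\|_\infty\|\Gamma\|_\infty^2$, and likewise $2\theta^2\le\|\Delta\|_\infty\|\Theta\|_\infty^2$. This proves (iii).

Under the hypotheses of (iv), the entries of the matrix in \eqref{eq.symweight} are bounded in modulus by those of $\hat\Gamma(0)^T\Delta_0\hat\Gamma(0)=\hat\Sigma_e(0)$. Therefore $\bw=2\gamma^2\le\|\hat\Sigma_e(0)\|_2\le\|\Sigma_e\|_\infty$.
\end{proof}

For an IIPROM with positively dominated factors, the right-hand side of (ii) is the coercive certificate of \cite[Thm.~4]{lz}. Part (i) is what makes the interface inexpensive: $\Sio$ can be added to any subspace without increasing the bound.

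Let $b_r^\star$ be the minimum of $\bw$ over the IIPROMs of order $r$, so that $J_r^\star\le b_r^\star$. Both minima exist. Indeed, $\theta$, $\gamma$ and $\|\Sigma_e\|_\infty$ are suprema of nonnegative continuous functions of $[P\ Q]$, hence lower semicontinuous, and the admissible matrices $[P\ Q]$ form a compact set.

\subsection{Low-Rank Certificates}

Write $\Ly(X)=HX+XH^T$. The next notion is a generalized Gramian in the sense of \cite{hinrichsen,dullerud}, of the special form $\alpha I+L$.

\begin{definition}[Certificate]
A symmetric matrix $L$ is a \emph{certificate of level $\alpha>0$} for $(H,B)$ if
\begin{equation}\label{eq.cert}
\alpha S+\Ly(L)\succeq BB^T .
\end{equation}
\end{definition}

\begin{lem}[Certified IIPROMs]\label{lem.cert}
If $L$ is a certificate of level $\alpha$ for $(H,B)$ and $\im L\subseteq\im P$, then $\gamma(P)^2\le\alpha$. If in addition $\rank L\le p$, then:
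\begin{enumerate}
\item[(i)] for a symmetric collocated system, $b^\star_{k+p}\le2\alpha$;
\item[(ii)] if $(H^T,C^T)$ has a certificate $L'$ of level $\alpha'$ and rank at most $q$, then $b^\star_{k+p+q}\le2\sqrt{\alpha\alpha'}$.
\end{enumerate}
\end{lem}

\begin{proof}
On the imaginary axis $\Ly(L)=\Phi L+L\Phi^*$. If $z^*\Phi P=0$, then $z^*\Phi L=0$, so $z^*\Ly(L)z=0$. Hence \eqref{eq.cert} implies \eqref{eq.variational}. For (i), retain any subspace of dimension $k+p$ that contains $\Sio+\im L$, and use $\theta=\gamma$. For (ii), retain $\im L'$ as well and apply the first claim to the dual system.
\end{proof}

It remains to find certificates of low rank. The next two sections give two constructions.

\section{Near-Optimal IIPROMs\\ for Symmetric Systems}\label{sec.symmetric}

An approximant of degree $p$ is known to produce two generalized Gramians $X$ and $Y$ for which $XY$ is a rank-$p$ perturbation of a multiple of the identity \cite{grigoriadis,dullerud}. Neither matrix need have the form $\alpha I+L$ with $L$ of low rank. For symmetric collocated systems, we show that a shifted harmonic mean of the two does.

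\begin{lem}[Symmetrization]\label{lem.sym}
Let $\Sigma$ be symmetric and collocated, and let $\eps>E_p$. Then $(H,B)$ has a certificate of level $\eps$ and rank at most $p$.
\end{lem}

We prove Lemma~\ref{lem.sym} in the Appendix. It leads to the main result.

\begin{thm}[Factor-two optimality]\label{thm.two}
Let $A=A^T\prec0$ and $C=B^T$. Then, for $k\le r\le n$,
\begin{equation}\label{eq.two}
E_r\le J_r^\star\le b_r^\star\le2E_{r-k}.
\end{equation}
If $A=A^T\prec0$ and $C$ is arbitrary, then for $k+p+q\le n$,
\begin{equation}\label{eq.noncollocated}
J^\star_{k+p+q}\le b^\star_{k+p+q}\le2\sqrt{E_p(\Sigma_B)\,E_q(\Sigma_C)},
\end{equation}
where $\Sigma_B=(A,B,B^T,0)$ and $\Sigma_C=(A,C^T,C,0)$.
\end{thm}

\begin{proof}
The first two inequalities in \eqref{eq.two} were noted above. Lemmas~\ref{lem.sym} and~\ref{lem.cert}(i) give $b_r^\star\le2\eps$ for every $\eps>E_{r-k}$, which proves the third. For \eqref{eq.noncollocated}, apply Lemma~\ref{lem.sym} to $\Sigma_B$ and to $\Sigma_C$, and use Lemma~\ref{lem.cert}(ii) in the same way.
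\end{proof}

For symmetric collocated systems, every a priori bound proved for any linear time-invariant reduction method thus transfers to IIPROMs, at the price of $k$ states and a factor of two. The theorem also limits the conservatism of the weighted bound at its minimizer, since $b^\star_{r+k}\le2J_r^\star$. Proposition~\ref{prop.ladder} below shows that $\bp$ has no such property.

\begin{remark}[Construction]\label{rem.construction}
Given an approximant $R$ and $\eps>\|\hat\Sigma-R\|_\infty$, solve the bounded-real inequality \eqref{eq.kyp} of the Appendix for $\mathcal Y$. Partition $\mathcal X=\eps^2\mathcal Y^{-1}$ according to the states of $\Sigma$ and of $R$. By \eqref{eq.range}, an orthonormal basis of
\[
\im\big[\,B\ \ (\mathcal X_{11}+\eps I)^{-1}\mathcal X_{12}\,\big]
\]
defines an IIPROM with error at most $2\eps$. The conversion is one convex feasibility problem. Finding the best $R$ is a separate task, which we do not address.
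\end{remark}

Reductions that remove one state at a time are studied in \cite[Sec.~III]{lz}. By monotonicity, a single such sequence can be accurate at all orders.

\begin{cor}[One sequence for all orders]\label{cor.nested}
Let $A=A^T\prec0$ and $C=B^T$. There are subspaces $\Sio=\mathcal W_k\subset\dots\subset\mathcal W_n=\R^n$, with $\dim\mathcal W_r=r$, such that for each $r$ the PROM onto $\mathcal W_r$ has error at most $2E_{\lceil(r-k)/4\rceil}$.
\end{cor}

\begin{proof}
For each power of two $p\le n-k$, let $P_p$ attain $b^\star_{k+p}$. The subspaces $\im P_1+\im P_2+\im P_4+\dots+\im P_p$ are nested, contain $\Sio$, and have dimension at most $k+2p-1$. Refine them to a chain with one member of each dimension from $k$ to $n$. For $r>k$, choose the power of two with $2p-1\le r-k<4p-1$. Then $\im P_p\subseteq\mathcal W_r$ and $p\ge\lceil(r-k)/4\rceil$, so Theorem~\ref{thm.weighted}(i) and \eqref{eq.two} give the claim. The case $r=k$ is \eqref{eq.two} itself.
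\end{proof}

\section{A Priori Error Bounds\\ for Dissipative Systems}\label{sec.apriori}

We now return to general systems satisfying \eqref{eq.diss} and construct certificates directly from the data. They solve a semidefinite complementarity problem for the Lyapunov operator. Solvability of such problems is due to Gowda and Song \cite{gowda}, and we include the standard contraction argument that suffices here. The point of the lemma is the bound on the rank.

\begin{lem}[Rank of the complementarity solution]\label{lem.lcp}
Let $\tau=\|B\|_F^2/(2\eta)$. If $H=H^T$, one may instead take $\tau=\frac12\tr(B^TH^{-1}B)$. For each integer $p\ge0$, the pair $(H,B)$ has a certificate $L\succeq0$ of level $\alpha=\tau/(p+1)$ and rank at most $p$.
\end{lem}

\begin{proof}
Put $M(L)=\alpha S+\Ly(L)-BB^T$. For symmetric $X$,
\[
\tr(X\Ly(X))=\tr(XSX)\ge2\eta\|X\|_F^2 .
\]
With $t=\eta/(2\|H\|_2^2)$, it follows that
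\[
\|X-t\Ly(X)\|_F^2\le\big(1-\eta^2/\|H\|_2^2\big)\|X\|_F^2 .
\]
The positive part $[\,\cdot\,]_+$ is the projection onto the semidefinite cone, so it is nonexpansive in the Frobenius norm. Hence $L\mapsto[L-tM(L)]_+$ is a contraction and has a fixed point $L$. The positive and negative parts of $L-tM(L)$ are then $L$ and $tM(L)$, so that
\[
L\succeq0,\qquad M(L)\succeq0,\qquad M(L)L=0 .
\]
In particular, $L$ is a certificate of level $\alpha$.

Suppose $\rho=\rank L\ge1$, and let $U$ be an orthonormal basis of $\im L$. Set $H_U=U^THU$, $B_U=U^TB$, and $W=\alpha I+U^TLU\succ\alpha I$. Since $L=UU^TL$, the identity $U^TM(L)U=0$ reads
\begin{equation}\label{eq.redlyap}
H_UW+WH_U^T=B_UB_U^T .
\end{equation}
Taking traces gives
\[
2\eta\tr W\le\tr(U^TSUW)=\|B_U\|_F^2\le\|B\|_F^2 .
\]
If $H=H^T$, multiply \eqref{eq.redlyap} by $H_U^{-1}$ before taking traces. As $UH_U^{-1}U^T\preceq H^{-1}$, this gives
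\[
2\tr W=\tr(B_U^TH_U^{-1}B_U)\le\tr(B^TH^{-1}B).
\]
In both cases $\rho\alpha<\tr W\le\tau=(p+1)\alpha$, so $\rho\le p$.
\end{proof}

\begin{thm}[A priori bounds]\label{thm.apriori}
Every system satisfying \eqref{eq.diss} obeys, for $k\le r\le n$,
\begin{equation}\label{eq.apriori}
J_r^\star\le b_r^\star\le\frac{2\,\|B\|_F\|C\|_F}{\eta\,(r-k+1)} .
\end{equation}
If it is also symmetric and collocated, then
\begin{equation}\label{eq.trace}
J_r^\star\le b_r^\star\le\frac{\tr(B^TH^{-1}B)}{r-k+1}.
\end{equation}
\end{thm}

\begin{proof}
Let $p=\lfloor(r-k)/2\rfloor$ and $q=\lceil(r-k)/2\rceil$. Apply Lemma~\ref{lem.lcp} to $(H,B)$ with rank $p$, and to $(H^T,C^T)$ with rank $q$. Lemma~\ref{lem.cert}(ii) gives
\[
b_r^\star\le\frac{\|B\|_F\|C\|_F}{\eta\sqrt{(p+1)(q+1)}},
\]
and $4(p+1)(q+1)\ge(r-k+1)^2$. For \eqref{eq.trace}, use the second value of $\tau$ with $p=r-k$, together with Lemma~\ref{lem.cert}(i).
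\end{proof}

The bound \eqref{eq.apriori} uses the coercivity hypothesis of \cite[Thm.~4]{lz} but not positive dominance, and its right-hand side is known before any projection is chosen. For a symmetric collocated system with one port and $D=0$ we have $\|\Sigma\|_\infty=B^TH^{-1}B$, so \eqref{eq.trace} guarantees a relative error of at most $1/r$.

\section{Case Studies: Extremal and Thermal Networks}\label{sec.cases}

We first exhibit systems that determine the constants and show which hypotheses are needed. We then turn to graph partitions and to the thermal network of \cite{lz}. In all examples $D=0$.

\subsection{A Ladder With Many Time Scales}

Consider the symmetric collocated system with one port and
\begin{equation}\label{eq.ladder}
H=\diag(2,4,\dots,2^n),\qquad [B]_i=\sqrt{2^i/n}.
\end{equation}
Its transfer function is $g(s)=\frac1n\sum_{i=1}^n2^i/(s+2^i)$, and $\|g\|_\infty=g(0)=1$. The Lanczos process started at $B$, followed by sign changes, gives orthogonal coordinates in which $H$ is tridiagonal with negative off-diagonal entries and $B$ is a positive multiple of the first basis vector. The system is therefore an internally positive path network driven at one end.

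\begin{prop}[The ladder is extremal]\label{prop.ladder}
Fix $r\ge1$ and let $n\to\infty$ in \eqref{eq.ladder}. Then
\begin{enumerate}
\item[(i)] $J_r^\star\to1/r$ and $b_r^\star\to1/r$;
\item[(ii)] $J_r^\star/E_{r-1}\to2$;
\item[(iii)] the infimum of $\bp$ over all PROMs of order $r$ tends to infinity.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By \eqref{eq.trace}, $J_r^\star\le b_r^\star\le1/r$. For $s>0$,
\[
-sg'(s)\le\frac1n\sum_i\min\{s/2^i,\,2^i/s\}\le\frac4n ,
\]
so $g(\mu/n)-g(n\mu)\le\delta_n:=8(\ln n)/n$ for every $\mu>0$. A PROM of order $r$ has transfer function
\[
g_r(s)=\sum_{i=1}^r\frac{c_i\mu_i}{s+\mu_i},\quad c_i\ge0,\quad 0<\mu_1\le\dots\le\mu_r ,
\]
where the $\mu_i$ are the eigenvalues of $P^THP$. Let $e$ be its error. For real $s\ge0$ we have $g-g_r=\hat\Gamma^T\hat\Delta\hat\Gamma\ge0$, and $g-g_r\le e$ by the maximum principle. Each term of $g_r$ is nonincreasing, so
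\[
\frac{n-1}{n+1}\,c_i\le g_r(\mu_i/n)-g_r(n\mu_i)\le e+\delta_n .
\]
For an IIPROM, $B\in\im P$ gives $\mu_r\ge B^THB/B^TB$. Also $c_r\mu_r\le B^TB$. Hence $c_r\le(B^TB)^2/B^THB\le4/n$, and evaluation at $s=0$ yields
\[
1\le e+\sum_ic_i\le e+\frac4n+(r-1)\frac{n+1}{n-1}(e+\delta_n).
\]
Thus $\liminf J_r^\star\ge1/r$.

(ii) We use the following result \cite{grigoriadis}, \cite[Ch.~4]{dullerud}. Suppose that $X,Y\succ0$ satisfy $AX+XA^T+BB^T\prec0$ and $A^TY+YA+C^TC\prec0$, with $\lambda_{\min}(XY)=\eps^2$ and $\rank(XY-\eps^2I)\le p$. Then some stable system of order at most $p$ has error below $\eps$.

Lemma~\ref{lem.lcp} gives a certificate $L\succeq0$ of level $1/(2r)$ and rank at most $r-1$. For each $\eps>1/(2r)$, the choice $X=Y=\eps I+L$ meets the conditions with $p=r-1$. Hence $E_{r-1}\le1/(2r)$, and (ii) follows from (i) and \eqref{eq.two}.

(iii) Eigenvalue interlacing gives $\|\Delta\|_\infty\ge\|Q^TH^{-1}Q\|_2\ge2^{-r-1}$. For $s>0$ we have $\|\hat\Delta(s)\|_2\le1/s$, so
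\[
\|\Theta\|_\infty\|\Gamma\|_\infty\ge s\,|g(s)-g_r(s)| .
\]
The functions $n\,g(2^nt)$ converge uniformly for $t\in[1,2]$ to $f(t)=\sum_{i\ge0}(1+2^it)^{-1}$. The function $f$ has infinitely many poles and so is not rational. The rational functions of degree at most $r$ form a closed subset of $C[1,2]$, so $f$ is at a distance $d_r>0$ from them. For large $n$, every $g_r$ therefore differs from $g$ by at least $d_r/(2n)$ at some $s\in[2^n,2^{n+1}]$. Hence $\bp\ge2^{n-r-2}d_r/n$.
\end{proof}

\begin{remark}[Balanced truncation]
The Gramian of \eqref{eq.ladder} has trace $1/2$, and its $(i,l)$ entry is positive and at most $2^{-|i-l|/2}/n$. The Hankel singular values thus satisfy $\sigma_i\le6/n$. For one-port symmetric collocated systems the error of balanced truncation equals $2\sum_{i>r}\sigma_i$ \cite{liu,reiter}, which here is at least $1-12r/n$. It tends to $1$, while the best IIPROM of the same order has error at most $1/r$.
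\end{remark}

\subsection{Optimality of the Constants and Hypotheses}

\begin{example}[The interface can cost a state]\label{ex.shift}
Let $H=\diag(1,t^2)$ and $B=C^T=[1\ \ \sqrt t\,]^T$. Dropping the second state shows that $E_1\le1/t$. The only IIPROM of order one has dc gain $(1+t)^2/(1+t^3)$, whereas $\hat\Sigma(0)>1$. Hence $\liminf_{t\to\infty}J_1^\star\ge1$.
\end{example}

\begin{example}[Collocated but not symmetric]\label{ex.osc}
For even $n$, let $H=\eta I+\Omega$, where $\Omega$ is block diagonal with blocks $2n\eta l\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $l=1,\dots,n/2$. Let every entry of the column $B=C^T$ equal $n^{-1/2}$. Then
\[
\hat\Sigma(s)=\frac1n\sum_{0<|l|\le n/2}\frac1{s+\eta+2jn\eta l}.
\]
At $s=j\omega$, at most one denominator has modulus below $n\eta$, so $E_0\le\|\Sigma\|_\infty\le2/(n\eta)$.

Since $P^T\Omega P$ is skew-symmetric, an IIPROM of order $r$ has transfer function $\sum_{i=1}^rw_i/(s+\eta+j\xi_i)$, with $\xi_i\in\R$, $w_i\ge0$ and $\sum_iw_i=\|P^TB\|_2^2=1$. All terms have nonnegative real part on the imaginary axis. Evaluating at $s=-j\xi_i$ for the largest $w_i$ gives
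\[
J_r^\star\ge\frac1\eta\Big(\frac1r-\frac2n\Big).
\]
\end{example}

\begin{example}[Symmetric but not collocated]\label{ex.noncol}
Let $R(s)=1/((s+1)^2+1)$ and $r\ge2$. The expansion of $R$ in powers of $1/(s+2)$ converges for $|s+2|>\sqrt2$, hence uniformly on the imaginary axis. Truncate it and split the repeated pole into distinct negative poles. For any $\delta>0$ this gives a system with diagonal $H\succ0$, $n>r$, and $E_2\le\|\hat\Sigma-R\|_\infty\le\delta$.

Every PROM of this system has only negative real poles. The distance $\kappa_r$ from $R$ to the functions of degree at most $r$ with such poles is positive. Otherwise a sequence of them would converge to $R$, and a subsequence of their normalized denominators would converge to a polynomial $a\neq0$ for which $aR$ is a polynomial. Then $a(-1+j)=0$, although $a$ has only real zeros by Hurwitz's theorem. Hence $J_r^\star\ge\kappa_r-\delta$, with $\kappa_r$ independent of $\delta$.
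\end{example}

In Examples~\ref{ex.osc} and~\ref{ex.noncol}, $E_2$ tends to zero while $J_r^\star$ stays bounded away from zero for each fixed $r\ge2$. If either hypothesis is dropped, the upper bound in \eqref{eq.two} therefore fails for every constant and every fixed number of additional states.

\begin{cor}[Worst-case errors]\label{cor.sharp}
Fix $r\ge k\ge1$. Over the symmetric collocated systems with $\dim\Sio=k$ and any number of states,
\[
\sup\frac{J_r^\star}{\tr(B^TH^{-1}B)}=\frac1{r-k+1}.
\]
In this class the constant $2$ in $J_r^\star\le2E_{r-k}$ cannot be lowered, and no constant $c$ gives $J_k^\star\le cE_1$. Over all systems satisfying \eqref{eq.diss} with $\dim\Sio=k$,
\[
\frac1{r-k+1}\le\sup\frac{\eta J_r^\star}{\|B\|_F\|C\|_F}\le\frac2{r-k+1}.
\]
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm.apriori}. For $k=1$ the remaining claims follow from Proposition~\ref{prop.ladder} and Examples~\ref{ex.shift} and~\ref{ex.osc}. For $k>1$, append $k-1$ isolated nodes $\dot x_i=-\eta x_i+\delta u_i$, $y_i=\delta x_i$. Every IIPROM keeps these coordinates, so $J_r^\star$ for the enlarged system equals $J^\star_{r-k+1}$ for the original one. The quantities $E_p$, $\tr(B^TH^{-1}B)$ and $\|B\|_F\|C\|_F$ increase by $O(\delta^2)$. Let $\delta\to0$.
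\end{proof}

\subsection{Graph Partitions and the Thermal Network}

The reductions computed in \cite{lz} retain the vectors that are constant on the cells of a vertex partition. No choice of partition can guarantee \eqref{eq.trace}, even on a path.

\begin{prop}[Limits of partitions]\label{prop.partition}
Let $n=\ell^2$ with $\ell\ge2$ an integer, and let $L_{\mathcal G}$ be the Laplacian of the unweighted path on $n$ nodes. Take $H=L_{\mathcal G}+I/n$, and let $B=C^T$ be the first basis vector. Every PROM defined by a partition into $r$ cells has relative error at least $1-2r/\ell$, while $J_r^\star\le\|\Sigma\|_\infty/r$.
\end{prop}

\begin{proof}
The dc gain of a PROM is the maximum of $x_1^2/x^THx$ over nonzero $x\in\im P$. For the full system, $x_i=\max\{\ell+1-i,0\}$ gives $x^THx\le2\ell$, so $\|\Sigma\|_\infty=\hat\Sigma(0)\ge\ell/2$.

Now let $x$ be constant on $r$ cells. Its value $v$ on some cell satisfies $v^2\le\|x\|_2^2/n$. The quotient graph is connected, so $x_1$ is the sum of $v$ and at most $r-1$ differences of $x$ across distinct edges. The Cauchy--Schwarz inequality gives $x_1^2\le r\,x^THx$. The reduced dc gain is thus at most $r$, which proves the first claim. The second is \eqref{eq.trace}.
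\end{proof}

The $65{,}566$-state chip model of \cite[Sec.~VI]{lz} is symmetric and collocated, with $k=30$. The relative errors reported there are $0.29\%$ for balanced truncation at order $60$, and $24.0\%$ and $1.38\%$ for partition-based IIPROMs at orders $402$ and $6{,}402$. Given the first figure, Theorem~\ref{thm.two} shows that an IIPROM of order $90$ has relative error at most about $0.58\%$. We have not computed this model. Its existence shows that the large gap observed in \cite{lz} comes from the partitions used and is not forced by interface invariance.

\section{Conclusions}\label{sec.conclusion}

For strictly dissipative systems, we replaced the product bound on the PROM error by a weighted bound that is monotone in the retained subspace and is controlled by low-rank certificates. For symmetric collocated systems, keeping the interface by orthogonal projection costs at most $k$ states and a factor of two against any rational approximant. Both costs are attained in the limit, and the worst-case optimal error is exactly $1/(r-k+1)$ times the trace of the dc gain. A bound with the same dependence on the order holds for all strictly dissipative systems, where a factor of two remains between our upper and lower bounds.

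The resulting models keep the interface coordinates, but their interior is in general neither sparse nor positive. Our constructions also work with matrices of the full dimension, and large-scale implementations remain to be developed.

\appendices
\section{Proof of Lemma~\ref{lem.sym}}

\begin{proof}
We first extract two generalized Gramians from an approximant, following the standard argument \cite{grigoriadis,dullerud}. We then merge them into one certificate and bound its rank.

\emph{Two Gramians.} Choose $R$ of degree at most $p$ with $\|\hat\Sigma-R\|_\infty<\eps$, and a minimal realization $(A_R,B_R,C_R,D_R)$. The difference $\hat\Sigma-R$ is realized by
\begin{gather*}
A_e=\diag(-H,A_R),\qquad B_e=[\,B^T\ \ B_R^T\,]^T,\\
C_e=[\,B^T\ \ {-C_R}\,],\qquad D_e=D-D_R .
\end{gather*}
We use the strict Kalman--Yakubovich--Popov lemma \cite{rantzer}, which requires neither stability nor controllability. It states that if $A_e$ has no imaginary eigenvalue and the transfer matrix has norm below $\eps$ on the imaginary axis, including infinity, then some real symmetric $\mathcal Y$ satisfies
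\begin{equation}\label{eq.kyp}
\begin{bmatrix}A_e^T\mathcal Y+\mathcal YA_e&\mathcal YB_e\\B_e^T\mathcal Y&-\eps^2I\end{bmatrix}
+\begin{bmatrix}C_e^T\\D_e^T\end{bmatrix}\begin{bmatrix}C_e&D_e\end{bmatrix}\prec0 .
\end{equation}
The leading block of \eqref{eq.kyp} gives
\[
A_e^T\mathcal Y+\mathcal YA_e+C_e^TC_e\prec0 .
\]
This inequality fails on any null vector of $\mathcal Y$, so $\mathcal Y$ is invertible. Put $\mathcal X=\eps^2\mathcal Y^{-1}$. Discard the semidefinite second term of \eqref{eq.kyp}, take the Schur complement of $-\eps^2I$, and multiply on both sides by $\eps\mathcal Y^{-1}$. The result is
\[
A_e\mathcal X+\mathcal XA_e^T+B_eB_e^T\prec0 .
\]
Let $X=\mathcal X_{11}$ and $Y=\mathcal Y_{11}$ be the leading $n\times n$ blocks. Since $A_e$ is block diagonal and $H=H^T$,
\begin{equation}\label{eq.XY}
HX+XH\succ BB^T,\qquad HY+YH\succ BB^T .
\end{equation}
As $H\succ0$, Lyapunov's theorem gives $X,Y\succ0$. The leading block of $\mathcal X\mathcal Y=\eps^2I$ is
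\begin{equation}\label{eq.coupling}
\eps^2I-XY=\mathcal X_{12}\mathcal Y_{21},
\end{equation}
where $\mathcal X_{12}$ has at most $p$ columns.

\emph{The shifted harmonic mean.} This step is an inhomogeneous variant of the closure of Lyapunov inequalities under sums and inverses \cite{cohen}. Define
\begin{gather*}
T_1=(X+\eps I)^{-1},\qquad T_2=(Y+\eps I)^{-1},\\
T=\tfrac12(T_1+T_2),\qquad F=BB^T+2\eps H .
\end{gather*}
By \eqref{eq.XY}, $HT_i^{-1}+T_i^{-1}H\succeq F$ for $i=1,2$. Multiplying on both sides by $T_i$ gives $HT_i+T_iH\succeq T_iFT_i$. Averaging these two inequalities yields
\begin{align*}
HT+TH&\succeq\tfrac12(T_1FT_1+T_2FT_2)\\
&=TFT+\tfrac14(T_1-T_2)F(T_1-T_2)\succeq TFT .
\end{align*}
Hence $HT^{-1}+T^{-1}H\succeq F$. With $L=T^{-1}-2\eps I$ and $S=2H$, this reads $\eps S+\Ly(L)\succeq BB^T$. Thus $L$ is a certificate of level $\eps$.

\emph{Rank.} Expanding the product and using \eqref{eq.coupling},
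\begin{align*}
I-2\eps T&=T_1\big[(X+\eps I)(Y+\eps I)-\eps(X+Y+2\eps I)\big]T_2\\
&=T_1(XY-\eps^2I)T_2=-T_1\mathcal X_{12}\mathcal Y_{21}T_2 .
\end{align*}
Since $L=(I-2\eps T)T^{-1}$, we obtain
\begin{equation}\label{eq.range}
\im L\subseteq\im\big((\mathcal X_{11}+\eps I)^{-1}\mathcal X_{12}\big),
\end{equation}
and therefore $\rank L\le p$.
\end{proof}

\end{document}
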